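# THE MINIMUM EIGENVALUE AND A STABLE PISARENKO DECOMPOSITION OF A HERMITIAN TOEPLITZ MATRIX IN NEARLY LINEAR TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Carathéodory, an $n$-by-$n$ Hermitian Toeplitz matrix whose minimum eigenvalue has multiplicity $n-k$ is a multiple of the identity plus the covariance matrix of $k$ complex exponentials. We prove that this theorem is stable. If the $n-k$ smallest eigenvalues lie in an interval of length $\Delta$, then the matrix is within $10^4n^8\Delta$, in the spectral norm, of such a model with at most $k$ exponentials. A factor of order $\sqrt n/\log n$ is unavoidable. For matrices of norm at most 1, we give deterministic algorithms that compute any prescribed eigenvalue to within $2^{-b}$, and such a model with an additional error $2^{-b}$, in $nb\,\mathrm{polylog}(nb)$ bit operations. No generating function, eigenvalue gap, or separation of frequencies is assumed.

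**Key words.** Toeplitz matrix, minimum eigenvalue, Pisarenko decomposition, structured low-rank approximation, bit complexity

**AMS subject classifications.** 65F15, 15B05, 65Y20

**1. Introduction.** Let $n\ge2$, and let

$$T=[t_{j-l}]_{j,l=0}^{n-1},\qquad t_{-j}=\overline{t_j},\tag{1.1}$$

be a Hermitian Toeplitz matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n$. For $0\le k<n$, let $\mathcal M_k$ be the set of matrices

$$\sigma I+\sum_{j=1}^k w_j\,v(\theta_j)v(\theta_j)^*,\qquad v(\theta)=(1,e^{-i\theta},\dots,e^{-i(n-1)\theta})^T,\tag{1.2}$$

with $\sigma,\theta_j$ real and $w_j\ge0$. Carathéodory's theorem [12, Chap. 4] says that $T\in\mathcal M_k$ exactly when

$$\Delta_k:=\lambda_{n-k}-\lambda_1$$

is zero, and then $\sigma=\lambda_1$. Pisarenko [21] read (1.2) as white noise plus $k$ harmonics. This is a principal reason for computing $\lambda_1$ in signal processing.

Cybenko and Van Loan [7] and Trench [24] computed Toeplitz eigenvalues by iterations costing $O(n^2)$ operations per step. Ng [19] proposed a sine transform preconditioned Lanczos method with $O(n\log n)$ operations per inner step, and studied it for positive continuous generating functions. The fast convergence of these methods is asymptotic, and may set in late when eigenvalues accumulate at $\lambda_1$. Bisection with a superfast solver [2] needs no gap, but obtaining $b$ bits takes $b$ factorizations with numbers of about $b$ bits or more. Rank-structured eigensolvers [25, 26] have costs quadratic in a numerical rank, for which the bound is $O(b\log n)$ [5]. Every gap-free bit complexity bound that we know in the literature is at least quadratic in $n$ or in $b$.

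A second difficulty is that measured covariances do not have exactly multiple eigenvalues. One needs to know whether a small $\Delta_k$ still forces $T$ to be close to $\mathcal M_k$. Perturbation bounds for frequencies and powers require separated frequencies [16], or deteriorate exponentially with the size of a cluster [4]. For infinite Hankel matrices, low-rank approximation loses nothing by keeping the structure [1]. For finite positive semidefinite Toeplitz matrices, Kapralov et al. [15] and Musco and Sheth [18] obtained Toeplitz approximations with nearly optimal Frobenius error, up to a small additive term. Their rank bounds exceed $k$ by at least polylogarithmic factors.

This paper addresses both difficulties. We prove that, in the spectral norm,

$$\tfrac12\Delta_k\le\operatorname{dist}(T,\mathcal M_k)\le10^4n^8\Delta_k\tag{1.3}$$

for every $T$ and $k$. Thus neither the number of harmonics nor the positivity of their powers has to be relaxed. For $\|T\|\le1$, we compute any $\lambda_j$, and a model satisfying the upper bound in (1.3), up to an additional error $2^{-b}$ in $\tilde O(nb)$ bit operations. Here $\tilde O$ hides fixed powers of the logarithms of $n$ and of the number of bits. The case $k=n-1$ is the full Pisarenko decomposition. Its output determines every $t_j$ to within $2^{-b}$, so the cost is optimal up to logarithmic factors.

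The eigenvalue method is given in Table 1.1. It works in a class $\mathcal C$ of matrices with $O(n)$ parameters that is closed under shifts, inversion, and rounding. Once half of the bits of an eigenvalue are known, a shift and an inversion turn the other half into the *leading* bits of an eigenvalue of another matrix in $\mathcal C$. That matrix can be rounded to half the precision, so most inversions involve only short numbers. This combines the spectral transformation of Ericsson and Ruhe [10] with the recursion used for fast continued fraction expansion [23].

TABLE 1.1. *The recursive shift-and-invert method* $\mathrm{Eig}(A,j,\beta)$.

> The input is a real $A\in\mathcal C$ with $\|A\|\le1$. Put $d=\lceil\log_2(n+1)\rceil$.
>
> 1. If $\beta\le4d+44$, find $\lambda_j(A)$ to within $2^{-\beta}$ by bisection and return it. Otherwise set $h=\lceil\beta/2\rceil$, $\delta=2^{-h}$, and $\eta=2^{-d-2}\delta$.
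> 2. Round $A/2$ to $A'$ with error at most $\delta/4$. Set $y=2\,\mathrm{Eig}(A',j,h+2)$.
> 3. Find $\rho\in[y-3\delta,y-2\delta]$ at distance at least $\eta$ from the spectrum of $A$, and the number $\nu$ of eigenvalues below $\rho$.
> 4. Compute $B=\frac\eta2(\rho I-A)^{-1}$, rounded to $B'$ with error at most $2^{-h-d-10}$.
> 5. Set $\mu'=\mathrm{Eig}(B',j-\nu,h+d+10)$. Return $\rho-\eta/(2\mu')$, rounded with error at most $2^{-\beta-1}$.

Section 2 introduces $\mathcal C$ and its arithmetic, and section 3 analyzes the method. In section 4 we prove (1.3) and show that a power of $n$ is necessary. In section 5 we compute the decomposition. Section 6 lists what remains open.

**2. Cauchy-like representations.** Let $\mathcal H_m$ be the space of real homogeneous polynomials of degree $m$ in $\cos\phi$ and $\sin\phi$, with the root-mean-square norm. Put $\mathcal H_m=\{0\}$ for $m<0$. Zeros are counted modulo $\pi$, and an element vanishes at $\psi$ exactly when it is divisible by $\sin(\phi-\psi)$.

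The space $\mathcal H_{2n-2}$ consists of the real trigonometric polynomials of degree less than $n$ in $\theta=2\phi$. We identify $T$ with the real functional $\Lambda$ on this space determined by $\Lambda(e^{-ij\theta})=t_j$. Then $v(\theta)v(\theta)^*$ corresponds to evaluation at $\phi=\theta/2$.

For $0\le a<n$, put $\phi_a=\pi a/n$ and

$$\ell_a(\phi)=\frac{\sin n\phi}{\sqrt n\,\sin(\phi-\phi_a)}=\sum_{j=0}^{n-1}U_{ja}e^{i(2j-n+1)\phi},\qquad U_{ja}=\frac{(-1)^a}{\sqrt n}e^{-i(2j-n+1)\phi_a}.$$

The matrix $U$ is the unitary Fourier matrix with its columns multiplied by phases. The $\ell_a$ form an orthonormal basis of $\mathcal H_{n-1}$, and $\ell_a(\phi_c)=(-1)^a\sqrt n\,\delta_{ac}$. The matrix

$$A=U^*TU=[\Lambda(\ell_a\ell_c)]\tag{2.1}$$

is real and symmetric.

Put $x_a=-\cot(\phi_a+\frac{\pi}{2n})$, $\omega_a=\sin(\phi_a+\frac{\pi}{2n})$, and $X=\operatorname{diag}(x_a)$. Then $|x_a|\le n$, $\omega_a\ge1/n$, and

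$$x_a-x_c=\frac{\sin(\phi_a-\phi_c)}{\omega_a\omega_c}.\tag{2.2}$$

Let $\mathcal C$ be the class of complex symmetric matrices $A$, indexed by an interval of $\{0,\dots,n-1\}$, that satisfy

$$XA-AX=GJG^T,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\tag{2.3}$$

for a *generator* $G$ with two columns. We store $G$ and the diagonal of $A$, with $G$ real when $A$ is real. The diagonal of $GJG^T$ is always zero, so every choice of these data defines a member of $\mathcal C$. The next lemma is a form of the known passage from Toeplitz to Cauchy-like matrices [11].

LEMMA 2.1. *The matrix (2.1) belongs to $\mathcal C$. It has a generator with rows $(u_a/\omega_a,\,1/\omega_a)$, where $u_a=A_{a0}\sin\phi_a$.*

*Proof.* We have

$$\sin(\phi_a-\phi_c)\,\ell_a\ell_c=\frac{\sin^2n\phi}{n}\bigl[\cot(\phi-\phi_a)-\cot(\phi-\phi_c)\bigr]=\sin\phi_a\,\ell_a\ell_0-\sin\phi_c\,\ell_c\ell_0 .$$

Apply $\Lambda$ and use (2.2). □

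A *$p$-bit number* has at most $p$ binary digits on each side of the point, and we always take $p\ge\log_2n$. Entries of $T$ are read to the precision needed. We use the standard facts that arithmetic and elementary functions cost $\tilde O(p)$ bit operations, and that convolutions and Fourier transforms of length $m$ cost $\tilde O(mp)$. The vector of ones is $\mathbf 1$.

LEMMA 2.2. *Let $A\in\mathcal C$ have order $m$ and be stored with $p$ bits.*

(i) *The product of $A$, or of a submatrix, with a $p$-bit vector can be computed to within $2^{-p}$ in $\tilde O(mp)$ bit operations.*

(ii) *If $q\le p$ and $\|A\|\le2^q$, then at the same cost $A$ can be rounded, with error at most $2^{-q}$, to a matrix in $\mathcal C$ stored with $O(q+\log n)$ bits. The new generator has norm $O(\sqrt{n(1+\|A\|)})$.*

(iii) *When they exist, $A^{-1}$ and $A_{22}-A_{21}A_{11}^{-1}A_{12}$ belong to $\mathcal C$. Their generators are $A^{-1}G$ with its columns exchanged, and $G_2-A_{21}A_{11}^{-1}G_1$. The diagonal of any $B\in\mathcal C$ is obtained from its generator and $B\mathbf 1$ by one product as in* (i).

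*Proof.* By (2.2), the matrix with off-diagonal entries $1/(x_a-x_c)$ and zero diagonal is a diagonally scaled Toeplitz matrix. This gives (i).

For (ii), note that $GJG^T$ is unchanged when $G$ is multiplied on the right by a matrix of determinant 1. We can therefore make the columns $g_1,g_2$ orthogonal and of comparable norms, or both zero. Then $\|g_1\|\|g_2\|=\|XA-AX\|\le2n\|A\|$. Now round the stored entries, using $|x_a-x_c|\ge2/n$ for $a\ne c$.

For (iii), multiply (2.3) by $Y^T$ on the left and by $Y$ on the right, with $Y=A^{-1}$ or $Y=\begin{bmatrix}-A_{11}^{-1}A_{12}\\ I\end{bmatrix}$. The diagonal of $B$ is $B\mathbf 1$ minus the row sums of its off-diagonal part. □

We next adapt divide-and-conquer inversion [6]. The error analysis follows the pattern of [8].

LEMMA 2.3. *Let $A\in\mathcal C$ have order $n$, be stored with $p$ bits, and satisfy $\|A\|\le2^p$. Let $D$ be diagonal with entries in $\{0,1\}$. Suppose that all leading principal submatrices of $A-D$ have inverses of norm at most $2^p$. Write the pivots of Gaussian elimination on $A-D$, without interchanges, as $\pi_a-D_{aa}$.*

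*Then all $\pi_a$ and $(A-D)^{-1}$ can be computed to within $2^{-p}$ in $\tilde O(np)$ bit operations. Each $\pi_a$ is delivered before $D_{aa}$ is read.*

*Proof.* A recursive call receives $B\in\mathcal C$ on an index interval and returns $(B-D)^{-1}$, with $D$ restricted to that interval. On a single index $a$, it delivers $\pi_a=B$, reads $D_{aa}$, and divides. Otherwise it halves the interval and calls itself first on $B_{11}$ and then on

$$B_{22}-B_{21}(B_{11}-D_1)^{-1}B_{12}.$$

It then applies the block inversion formula to $\mathbf 1$ and to the generator of $B$. By Lemma 2.2(iii), a call needs $O(1)$ matrix-vector products besides its two subcalls. We round the initial matrix and every computed matrix by Lemma 2.2(ii), with error $2^{-w}$.

In exact arithmetic, each input is a block of a Schur complement and has norm at most $2^{3p+1}$. Each output is a block of the inverse of a leading submatrix of $A-D$, and has norm at most $2^p$. As long as the computed inputs and outputs are within $2^{-p-1}$ of these, the formulas of one call amplify errors by at most $\kappa=2^{O(p)}$.

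Consider the calls of height $h$. Let $\eta_h$ bound the distance between an output and the exact answer *for the input actually received*. Let $e_h$ bound the error of that input. Then

$$\eta_h\le\kappa(\eta_{h-1}+2^{-w}),\qquad e_{h-1}\le\kappa(e_h+\eta_{h-1}+2^{-w}).$$

The height is at most $\lceil\log_2n\rceil$, so all errors are at most $\kappa^{O(\log n)}2^{-w}$. A suitable $w=O(p\log n)$ makes them smaller than $2^{-p-1}$. This also justifies the proviso above, by induction on the order of execution. Each level of the recursion costs $\tilde O(nw)$. □

COROLLARY 2.4. *Let $A\in\mathcal C$ be real, let $y$ and $\eta>0$ be real, and let all three be stored with $p$ bits. In $\tilde O(np)$ bit operations one can compute an integer $N(y)$ with*

$$\#\{j:\lambda_j(A)<y-\eta\}\le N(y)\le\#\{j:\lambda_j(A)\le y+\eta\}.\tag{2.4}$$

*Proof.* Take a power of two $\eta'\in[\eta/(8n),\eta/(4n)]$. Apply Lemma 2.3 to $A-yI+i\eta'I$ with $D=0$. The leading submatrices have inverses of norm at most $1/\eta'$, and the pivots have imaginary parts at least $\eta'$. With arguments in $(0,\pi)$,

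$$\sum_a\arg\pi_a=\sum_j\arg(\lambda_j(A)-y+i\eta').$$

Indeed, the two sides agree modulo $2\pi$, are continuous in $\eta'$, and tend to $n\pi/2$ as $\eta'\to\infty$. An eigenvalue outside $[y-\eta,y+\eta]$ contributes $\pi$ or $0$, up to an error $1/(4n)$. Compute the sum divided by $\pi$ to within $1/4$, and take the nearest integer. □

**3. The convergence and cost of the recursive method.** We can now analyze Table 1.1.

THEOREM 3.1. *Let $T$ be a Hermitian Toeplitz matrix with $\|T\|\le1$, and let $1\le j\le n$ and $b\ge1$. A deterministic algorithm computes $\lambda_j$ to within $2^{-b}$, and a vector $z\ne0$ with $\|Tz-\lambda_jz\|\le2^{-b}\|z\|$, in $\tilde O(nb)$ bit operations.*

*Proof.* We show that if $A$ is stored with $O(\beta+\log n)$ bits, then $\mathrm{Eig}(A,j,\beta)$ returns $\lambda=\lambda_j(A)$ to within $2^{-\beta}$ at cost $\tilde O(n\beta)$.

By (2.4), $N(y)\ge j$ implies $\lambda\le y+\eta$, and $N(y)<j$ implies $\lambda\ge y-\eta$. Hence the bisection in step 1 needs $O(\log n)$ counts and costs $\tilde O(n)$. Otherwise we use induction on $\beta$. In step 2 we have $\|A'\|\le1$, and Weyl's inequality gives $|y-\lambda|\le\delta$.

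For step 3, halve $[y-3\delta,y-2\delta]$ a total of $d$ times. Each time, keep a half over which the increment of $N$ is smaller. The final interval $[y_0,y_1]$ has length $4\eta$, and $N(y_1)-N(y_0)\le n2^{-d}<1$. Therefore

$$\#\{l:\lambda_l(A)<y_1-\eta\}\le N(y_1)\le N(y_0)\le\#\{l:\lambda_l(A)\le y_0+\eta\}.$$

All four numbers must be equal. We may thus take $\rho=(y_0+y_1)/2$ and $\nu=N(y_0)$.

For step 4, we need $(\rho I-A)^{-1}$ applied to $G$ and $\mathbf 1$. Apply Lemma 2.3 to $(\rho+i\eta'')I-A$, where $\eta''=2^{-O(\beta)}$ is sufficiently small. Its inverse differs from $(\rho I-A)^{-1}$ by at most $\eta''/\eta^2$. Taking real parts of the three products and using Lemma 2.2, we obtain a real $B'$ stored with $O(h+d)$ bits. Since $\|B\|\le1/2$, we have $\|B'\|\le1$.

The function $x\mapsto\eta/(2(\rho-x))$ is positive for $x<\rho$, and negative and increasing for $x>\rho$. Moreover, $\delta\le\lambda-\rho\le4\delta$. Hence

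$$\mu:=\lambda_{j-\nu}(B)=\frac{\eta}{2(\rho-\lambda)},\qquad|\mu|\ge2^{-d-5}.$$

By induction, $|\mu'-\mu|\le2^{-h-d-9}$, and so $|\mu'|\ge2^{-d-6}$. It follows that

$$\Bigl|\rho-\frac\eta{2\mu'}-\lambda\Bigr|=\frac{\eta\,|\mu'-\mu|}{2|\mu\mu'|}\le2^{-2h-1}\le2^{-\beta-1}.$$

This proves correctness.

Apart from its two subcalls, a call costs $\tilde O(n\beta)$. Each subcall asks for at most $\beta/2+d+11$ bits, so a call at depth $l$ asks for at most $2^{-l}\beta+2d+22$ bits. Such a call has subcalls only if $2^{-l}\beta>2d+22$. There are thus $O(\log\beta)$ levels, and the precisions on each level sum to at most $3\beta$. The total cost is $\tilde O(n\beta)$.

By Lemmas 2.1 and 2.2(iii), a stored approximation to $A=U^*TU$ is obtained from $O(1)$ Fourier transforms and convolutions. Applying the method to half of this approximation gives $y$ with $|y-\lambda_j|\le\eta$, for a prescribed $\eta=2^{-b-O(\log n)}$.

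Finally, compute $Y=(A-yI+i\eta I)^{-1}$ by Lemma 2.3. Since $|\operatorname{Im}\operatorname{tr}Y|\ge1/(2\eta)$, its largest diagonal entry has modulus at least $1/(2n\eta)$. The corresponding column $z'$ satisfies $\|(A-\lambda_jI)z'\|=O(n\eta)\|z'\|$. Take $z=Uz'$. □

**4. A stable form of Carathéodory's theorem.** In this section we prove (1.3). We select some of the functions $\ell_a$ and build a Gauss-type quadrature rule, as in [14], that is exact on their products. The rule has a free parameter. The main point is that one choice of this parameter makes the rule accurate on all the other products as well.

Suppose that $T$ is positive definite, let $A$ be given by (2.1), and let $\tau>0$. For $S\subseteq\{0,\dots,n-1\}$ with complement $R$, put

$$\operatorname{vol}(S)=\det(A_{SS}/\tau),\qquad W=A_{SS}^{-1}A_{SR},\qquad\Sigma=A_{RR}-A_{RS}W,$$

where $\operatorname{vol}(\emptyset)=1$. We call $S$ *$\tau$-dominant* if

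$$\sum_{S'}n^{-|S\triangle S'|}\operatorname{vol}(S')\le8\operatorname{vol}(S),\tag{4.1}$$

where the sum is over all subsets. A set of maximal volume is $\tau$-dominant, because $(1+1/n)^n<8$. The following bounds are of the kind used for rank-revealing factorizations [13].

LEMMA 4.1. *If $S$ is $\tau$-dominant, then*

$$\operatorname{tr}\Sigma\le8n\tau,\qquad\operatorname{tr}A_{SS}^{-1}\le8n/\tau,\qquad\|W\|_F^2\le8n^2.$$

*If also $\tau>8n\lambda_{n-k}(A)$, then $|S|\le k$.*

*Proof.* Adding $a\in R$ to $S$ multiplies the volume by $\Sigma_{aa}/\tau$. Removing $s\in S$ multiplies it by $\tau[A_{SS}^{-1}]_{ss}$. Doing both multiplies it by $W_{sa}^2+\Sigma_{aa}[A_{SS}^{-1}]_{ss}$. The three bounds follow from (4.1). The second gives $\lambda_{\min}(A_{SS})\ge\tau/(8n)$ for nonempty $S$, and the last claim follows by interlacing. □

LEMMA 4.2. *Let $T$ be positive definite, and let $S$ be $\tau$-dominant with $m=|S|<n$. Then there is a matrix $M=\sum_{j=1}^mw_jv(\theta_j)v(\theta_j)^*$, with all $w_j>0$, such that $\|T-M\|\le900n^7\tau$.*

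*Proof.* Throughout, $s\in S$ and $a,c\in R$. Put

$$q=\prod_{a\in R}\sin(\phi-\phi_a),\qquad V=\operatorname{span}\{\ell_s\}=q\mathcal H_{m-1},\qquad r_a=\ell_a-\sum_sW_{sa}\ell_s .$$

Then $\Lambda(r_af)=0$ for $f\in V$, and $\Lambda(r_ar_c)=\Lambda(r_a\ell_c)=\Sigma_{ac}$. For a real vector $\xi=(\xi_a)$, define $Q\in\mathcal H_n$ by

$$Q=\sum_a\xi_a\sin(\phi-\phi_a)\,r_a=\frac{\sin n\phi}{\sqrt n}\sum_a\xi_a\Bigl[1-\sum_sW_{sa}\frac{\sin(\phi-\phi_a)}{\sin(\phi-\phi_s)}\Bigr].\tag{4.2}$$

It vanishes at every $\phi_c$, so $Q=q\Psi$ with $\Psi\in\mathcal H_m$. Put $f_c=Q/\sin(\phi-\phi_c)\in\mathcal H_{n-1}$. Evaluating $f_c$ at the points $\phi_a$ shows that

$$f_c-\gamma_cr_c\in V,\qquad\text{where }\gamma=\Gamma\xi,\quad\Gamma_{ca}=1-\sum_sW_{sa}\frac{\sin(\phi_c-\phi_a)}{\sin(\phi_c-\phi_s)}.\tag{4.3}$$

*Step 1: the choice of $\xi$.* We claim that $\Gamma$ has rank at most 2. Let $G$ be the generator in Lemma 2.1, and put $\hat G=G_R-W^TG_S$. The $(S,S)$ and $(S,R)$ blocks of (2.3) give

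$$X_SW-WX_R=A_{SS}^{-1}G_SJ\hat G^T.$$

By (2.2), the quotient of sines in (4.3) equals $\frac{\omega_a}{\omega_s}\bigl(1+\frac{x_s-x_a}{x_c-x_s}\bigr)$. The second column of $G$ has entries $1/\omega_a$. Hence

$$\Gamma=\bigl([\,0\ \ \mathbf 1\,]-HA_{SS}^{-1}G_SJ\bigr)\,\hat G^T\operatorname{diag}(\omega_a),\qquad H_{cs}=\frac1{\omega_s(x_c-x_s)},\tag{4.4}$$

which proves the claim.

Since $\Gamma_{cc}=1$, every row of $\Gamma$ has norm at least 1. If $|R|=1$, take $\xi=1$. Otherwise consider a plane containing the rows. At most $n$ lines through the origin of this plane are orthogonal to a row, so these lines leave an angular gap of at least $\pi/n$. A unit vector $\xi$ bisecting the gap has $|\gamma_c|\ge\sin(\pi/2n)\ge1/n$ for all $c$. The rest of the proof uses only

$$\|\xi\|\le1,\qquad|\gamma_c|\ge\frac1{2n}\quad(c\in R).\tag{4.5}$$

In particular, $f_c(\phi_c)\ne0$, and hence $\Psi(\phi_c)\neq0$.

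*Step 2: the quadrature rule.* If $g\in q\mathcal H_{m-2}$, then $\sin(\phi-\phi_a)\,g\in V$. By (4.2),

$$\Lambda(Qg)=0\qquad(g\in q\mathcal H_{m-2}).\tag{4.6}$$

Suppose that $\Psi$ does not have $m$ distinct real zeros. Then $\Psi=\chi\Psi_1$, where $\chi\in\mathcal H_2$ is nonzero and nonnegative. Equation (4.6) gives $\Lambda(\chi q^2\Psi_1^2)=0$. This is impossible, since $\chi$ is a sum of squares of linear forms and $T$ is positive definite.

Thus $\Psi$ has distinct real zeros $\psi_1,\dots,\psi_m$, and none of them is a zero of $q$. The functions

$$L_j=\frac{Q}{Q'(\psi_j)\sin(\phi-\psi_j)}\tag{4.7}$$

satisfy $L_j(\psi_l)=\delta_{jl}$ and form a basis of $V$. By (4.6), $\Lambda(L_jL_l)=0$ for $j\ne l$.

Define $M$ by $\theta_j=2\psi_j$ and $w_j=\Lambda(L_j^2)>0$. Its functional $\tilde\Lambda(F)=\sum_jw_jF(\psi_j)$ agrees with $\Lambda$ on every product of two elements of $V$.

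*Step 3: the error.* Express $\sin(\phi-\phi_a)$ as a combination of $\sin(\phi-\phi_c)$ and $\sin(\phi-\phi_s)$. Since $\sin(\phi-\phi_s)\ell_s=\sin(\phi-\phi_c)\ell_c$, we get

$$\frac{\sin(\phi-\phi_a)}{\sin(\phi-\phi_c)}\,\ell_s=\frac{\sin(\phi_s-\phi_a)}{\sin(\phi_s-\phi_c)}\,\ell_s+\frac{\sin(\phi_c-\phi_a)}{\sin(\phi_c-\phi_s)}\,\ell_c .$$

Multiply by $\xi_ar_a$, apply $\Lambda$, and sum over $a$. This gives

$$E_{sc}:=\frac{\Lambda(f_c\ell_s)}{\gamma_c}=\frac{y_c}{\gamma_c\sin(\phi_c-\phi_s)},\qquad y_c=\sum_a\xi_a\Sigma_{ac}\sin(\phi_c-\phi_a).\tag{4.8}$$

We have $\|y\|\le\|\Sigma\|_F\le\operatorname{tr}\Sigma\le8n\tau$ and $\sum_{l=1}^{n-1}\sin^{-2}(\pi l/n)=(n^2-1)/3$. With (4.5), these yield $\|E\|_F\le10n^3\tau$.

By (4.3), $g_c=f_c/\gamma_c-r_c$ lies in $V$. Also $\Lambda(g_c\ell_s)=E_{sc}$, so the coordinates of $g_c$ form column $c$ of $A_{SS}^{-1}E$. Since $f_c$ vanishes at every $\psi_j$, we have $r_c(\psi_j)=-g_c(\psi_j)$. In the basis consisting of the $\ell_s$ and the $r_c$, the forms of $\Lambda$ and $\tilde\Lambda$ are therefore

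$$\begin{bmatrix}A_{SS}&0\\0&\Sigma\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}A_{SS}&-E\\-E^T&E^TA_{SS}^{-1}E\end{bmatrix}.\tag{4.9}$$

A function with coordinates $(z_S,z_R)$ in the orthonormal basis has coordinates $(z_S+Wz_R,\,z_R)$ in this one. By Lemma 4.1,

$$\|T-M\|\le2(1+\|W\|)\|E\|+\|\Sigma\|+\|E\|^2\|A_{SS}^{-1}\|\le(80n^4+8n+800n^7)\tau .$$

The lemma follows. □

THEOREM 4.3. *For every Hermitian Toeplitz matrix $T$ of order $n\ge2$ and every $0\le k<n$,*

$$\tfrac12\Delta_k\le\operatorname{dist}(T,\mathcal M_k)\le10^4n^8\Delta_k .$$

*The upper bound is achieved by a model (1.2) with $\sigma=\lambda_1$.*

*Proof.* The $n-k$ smallest eigenvalues of a matrix in $\mathcal M_k$ coincide, so Weyl's inequality gives the lower bound.

For $\epsilon>0$, apply Lemmas 4.1 and 4.2 to $T-(\lambda_1-\epsilon)I$ with $\tau=9n(\Delta_k+\epsilon)$. We obtain a model with at most $k$ harmonics and error at most $8100n^8(\Delta_k+\epsilon)$. Its powers are nonnegative, and their sum $M_{00}$ stays bounded as $\epsilon\to0$. Pass to a convergent subsequence. □

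If $T$ is positive semidefinite, we may drop the term $\lambda_1I$. This leaves a positive semidefinite Toeplitz matrix of rank at most $k$ whose error is within a factor $10^4n^8$ of that of the best unstructured approximation of rank $k$. In contrast to the result of [1], this factor cannot be made constant.

THEOREM 4.4. *There is a constant $c>0$ such that, for every $n\ge4$, some positive definite Hermitian Toeplitz matrix of order $n$ satisfies*

$$\operatorname{dist}(T,\mathcal M_{n-2})\ge c\,\frac{\sqrt n}{\log n}\,\Delta_{n-2}>0 .$$

*Proof.* Let $T_0=\sum_{j=1}^{n-2}v(\theta_j)v(\theta_j)^*$ with $\theta_j=2\pi j/(n-1)$. Its kernel has the orthonormal basis

$$x=\frac{(1,2,\dots,2,1)^T}{\sqrt{4n-6}},\qquad y=\frac{(1,0,\dots,0,-1)^T}{\sqrt2}.$$

Bakonyi and Timotin [3] proved that every finite Toeplitz matrix $F$ has a generating function $f$ with $\|f\|_\infty\le C\|F\|$, for an absolute constant $C$. The polynomial with coefficient vector $y$ is bounded by $\sqrt2$ on the unit circle. By the estimate for the Dirichlet kernel, the one with coefficient vector $x$ has $L^1$ norm $O(\log n/\sqrt n)$. Therefore

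$$|x^TFy|\le C'\,\frac{\log n}{\sqrt n}\,\|F\|.\tag{4.10}$$

Let $T_1$ be the Toeplitz matrix with $t_{\pm1}=\pm i$ and all other entries zero. Then $x^TT_1x=y^TT_1y=0$ and $x^TT_1y\ne0$. Fix $n$, put $T=I+T_0+\epsilon T_1$, and let $\epsilon\downarrow0$. First-order perturbation theory gives $\Delta_{n-2}=2\epsilon|x^TT_1y|+O(\epsilon^2)$.

Let $T-F$ be a nearest point of $\mathcal M_{n-2}$. Then $\|F\|\le\epsilon\|T_1\|$. The two smallest eigenvalues of $T-F$ coincide, which forces $x^T(\epsilon T_1-F)y=O(\epsilon^2)$. Hence $|x^TFy|=\Delta_{n-2}/2+O(\epsilon^2)$, and (4.10) completes the proof. □

**5. An application to signal processing.** We now compute the frequencies and powers in Theorem 4.3. Increasing $b$ if necessary, we assume $b\ge\log_2n$.

The first task is to find a dominant set. We use the connection between elimination and determinantal sampling [22], and remove the randomness in the spirit of [9].

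LEMMA 5.1. *Let $A$ be as in (2.1), and suppose that $\tau$ and the eigenvalues of $A$ lie between $2^{-O(b)}$ and $2^{O(b)}$. Then a $\tau$-dominant set can be found deterministically in $\tilde O(nb)$ bit operations.*

*Proof.* Put $t=1/(n+1)$ and

$$K=I-\tau(A+\tau I)^{-1},\qquad K'=(1-t)K+t(I-K).$$

Both matrices lie in $\mathcal C$ and can be computed by Lemma 2.3. Their spectra lie in $[\epsilon_0,1-\epsilon_0]$ for a known $\epsilon_0=2^{-O(b)}$.

Form $Z_S$ by taking the rows indexed by $S$ from $K$ and the other rows from $I-K$. Form $Z'_S$ from $K'$ in the same way. The matrix $Z_S(I+A/\tau)$ has the rows of $A/\tau$ in $S$ and those of $I$ elsewhere. This and the multilinearity of the determinant give

$$\det Z_S=\frac{\operatorname{vol}(S)}{\det(I+A/\tau)},\qquad\det Z'_S=(1-t)^n\sum_{S'}n^{-|S\triangle S'|}\det Z_{S'} .$$

Since $(1-t)^n>1/e$ and $e^2<8$, it suffices to find $S$ with $\det Z'_S\le e\det Z_S$.

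Up to the signs of its rows, $Z_S$ is $K-D$, where $D$ is the diagonal indicator of $R$. In the notation of Lemma 2.3, its $a$th pivot is $\pi_a$ if $a\in S$, and $1-\pi_a$ otherwise. For every $S$, the symmetric part of $Z_S$ is $K_{SS}\oplus(I-K_{RR})\succeq\epsilon_0I$. Hence every pivot is at least $\epsilon_0$, and every leading submatrix has an inverse of norm at most $1/\epsilon_0$. The same holds for $Z'_S$, with numbers $\pi_a'$.

Run the two eliminations side by side, computing $\pi_a$ and $\pi'_a$ to within $\epsilon_0/(2n)$. Put $a$ in $S$ exactly when the computed $\pi_a$ is at least the computed $\pi'_a$. Each pivot of $Z'_S$ is then at most $1+1/n$ times the corresponding pivot of $Z_S$. Multiplying over $a$ proves the lemma. □

We also need two results on polynomials. Here $\|\cdot\|_1$ is the sum of the moduli of the coefficients.

THEOREM 5.2. *Let $f$ have degree $m$.*

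(i) (Moroz [17]) *If $\|f\|_1\le2^p$, then $f$ can be evaluated at $m$ points of the unit disk, with absolute error $2^{-p}$, in $\tilde O(mp)$ bit operations.*

(ii) (Pan [20]) *If $f$ is monic, its zeros lie in the unit disk, and $p\ge m\log m$, then numbers $z_j$ with $\|f-\prod_{j=1}^m(x-z_j)\|_1\le2^{-p}\|f\|_1$ can be computed in $\tilde O(mp)$ bit operations.*

The next lemma is a variant of the root isolation method of [17]. We prove it in the form that we need.

LEMMA 5.3. *Let $P$ have degree $n$ and $\|P\|_1\le2^p$. Suppose that all its zeros lie on the unit circle and that $|P'|\ge2^{-p}$ at each of them. Then the zeros can be computed to within $2^{-10p}$ in $\tilde O(np)$ bit operations, from coefficients known to $O(p)$ bits.*

*Proof.* Let $Z$ be the set of zeros. The partial fraction expansion of $1/P$ gives

$$|P(z)|\ge2^{-2p}\operatorname{dist}(z,Z)\qquad(z\in\mathbb C).\tag{5.1}$$

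Since $|P''|\le2^{3p}$ on the unit disk, distinct zeros are at least $2^{-4p}$ apart.

Put $\beta=20p$ and $\rho=\beta/n$. Cover the unit circle by $O(1+n/\beta)$ disks of radius $\rho/2$ centered on it. For each center $z_0$, the polynomial $f(x)=P(z_0+\rho x)$ is bounded by $2^{p+3\beta}$ on $|x|\le2$. Let $m=\min(n+1,6\beta)$. By Cauchy's estimates, the interpolant of $f$ at the $m$th roots of unity is within $2^{-\beta}$ of $f$ on $|x|\le1$.

There are $O(n)$ interpolation points in all. We evaluate $P$ at them by applying Theorem 5.2(i) to $P((1+\rho)z)$, whose coefficient norm is $2^{O(p)}$.

Add $2^{-\beta}x^{2m}$ to each interpolant. The zeros of the result have modulus at most $2^{O(\beta/m)}$, so scaling them into the unit disk costs $O(\beta)$ bits of precision. Theorem 5.2(ii) now gives, at cost $\tilde O(m\beta)$, a polynomial $g$ with known zeros such that $|g-f|\le2^{3-\beta}$ on $|x|\le1$.

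By (5.1), each zero of $g$ in the unit disk yields a point within $2^{2p+3-\beta}$ of $Z$. Conversely, apply Rouché's theorem on a circle of radius $2^{2p+4-\beta}$ about a point of $Z$. It shows that this point is approximated by one of the computed zeros. Duplicates are removed by sorting, using the separation of $Z$. The total cost is $\tilde O(np)$. □

THEOREM 5.4. *Let $T$ be a Hermitian Toeplitz matrix with $\|T\|\le1$, and let $0\le k<n$ and $b\ge1$. A deterministic algorithm computes $\sigma$, $\theta_1,\dots,\theta_k$, and $w_1,\dots,w_k\ge0$ such that $|\sigma-\lambda_1|\le2^{-b}$ and*

$$\Bigl\|T-\sigma I-\sum_{j=1}^kw_jv(\theta_j)v(\theta_j)^*\Bigr\|\le10^4n^8\Delta_k+2^{-b},$$

*in $\tilde O(nb)$ bit operations.*

*Proof.* Let $\epsilon$ be the largest power of two not exceeding $2^{-b}/(10^5n^8)$. By Theorem 3.1, compute $\sigma$ and $\alpha$ with

$$\epsilon\le\lambda_1-\sigma\le2\epsilon,\qquad\lambda_{n-k}-\sigma\le\alpha\le\Delta_k+3\epsilon .$$

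Apply the notation of section 4 to $T-\sigma I$, with $\tau=9n\alpha$. Lemmas 5.1 and 4.1 give a $\tau$-dominant set with $|S|\le k$. The matrix $M$ of Lemma 4.2 then has error at most $8100n^8\Delta_k+2^{-b-2}$. It remains to compute its parameters to $b+O(\log n)$ bits.

The matrix $A_{SS}\oplus I_{RR}$ lies in $\mathcal C$: its generator is $G$ with the rows in $R$ set to zero. It is bounded below by $\epsilon I$, so Lemma 2.3 inverts it. Products with $A_{SS}^{-1}$, $W$, $W^T$, and $\Sigma$ therefore cost $\tilde O(nb)$. Each formula used below involves $O(1)$ such products, Fourier transforms, and convolutions, with all factors bounded by $2^{O(b)}$. Thus $O(b)$ bits suffice throughout.

Compute the two factors in (4.4). Their product has rank at most 2 and is within $2^{-3b}$ of $\Gamma$. Choose $\xi$ for this product as in Step 1 of Lemma 4.2. This requires one exact orthogonalization of two vectors and the sorting of at most $n$ angles. After rounding, $\xi$ satisfies (4.5) for the exact $\Gamma$.

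Next compute $Q$ from (4.2), and $\gamma$ and $y$ from (4.4) and (4.8). For $Q$ and $y$, the addition formula for the sine reduces the work to two products with $W$ and $\Sigma$, respectively. The matrix $E$ is a scaled submatrix of a Toeplitz matrix. Hence (4.9) allows us to multiply by $M$, and so to compute the moments

$$\mu_l=M_{0l}=\sum_jw_je^{il\theta_j},\qquad0\le l<n.$$

Define $P(z)=\sum_{l=0}^nP_lz^l$ by $P(e^{2i\phi})=e^{in\phi}Q(\phi)$. Its zeros are the points $\zeta_j=e^{i\theta_j}$ and the known points $e^{2i\phi_c}$, $c\in R$. We check that they are well conditioned.

Lemma 4.1 gives $\|Q\|\le3n$. By (4.5), $|Q'(\phi_c)|=\sqrt n\,|\gamma_c|\ge1/(2\sqrt n)$, which also implies $\|Q\|\ge n^{-O(1)}$. For the other zeros,

$$\epsilon\|L_j\|^2\le\Lambda(L_j^2)=w_j\le\|M\|\le n^{O(1)}.$$

So (4.7) gives $|Q'(\psi_j)|\ge\|Q\|/\|L_j\|\ge2^{-O(b)}$. Lemma 5.3 therefore applies with $p=O(b)$. Discarding the known zeros leaves the $\zeta_j$.

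Finally, put

$$\hat P(z)=\sum_jw_j\frac{P(z)-P(\zeta_j)}{z-\zeta_j}=\sum_{h=0}^{n-1}z^h\sum_{l=h+1}^nP_l\,\mu_{l-h-1}.$$

Its coefficients are obtained by one convolution, and $w_j=\hat P(\zeta_j)/P'(\zeta_j)$. We evaluate these quotients by Theorem 5.2(i). A computed power that is negative is replaced by zero, which does not increase its error. If $|S|<k$, we add terms with zero power. □

For harmonic retrieval, the theorem has the following meaning. Suppose that a Hermitian Toeplitz estimate $T$, with $\|T\|\le1$, is within $\eta$ of the covariance matrix of $k$ harmonics in white noise. Then $\Delta_k\le2\eta$. The algorithm returns at most $k$ harmonics with nonnegative powers whose model is within $O(n^8\eta)+2^{-b}$ of the true covariance. This holds however close the true frequencies are and however small their powers, and $\eta$ need not be known.

**6. Concluding remarks.** The best power of $n$ in (1.3) lies between $1/2$ and $8$, and we have not determined it. The error bounds concern the covariance matrix. They do not bound errors in individual frequencies, which can be arbitrarily ill conditioned.

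For real $T$, the computed frequencies need not occur in opposite pairs. Taking the real part of the model does not increase the error, but may double the number of exponentials.

The results are worst-case bounds. We have not optimized their logarithmic factors, and we report no numerical experiments.
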